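# Limits of rotated sign-flip tests for spatial regression with unknown stationary correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

The eigen sign-flip test for spatial regression with differential regularization rotates the data into the eigenbasis of a smoothing matrix before flipping signs. Its aim is to reduce spatial dependence without modeling it. We study how far this aim can be met by any orthonormal system of contrasts chosen without reference to the covariate or the response. The errors are i.i.d. Gaussian, and the spatial term is a stationary Gaussian field with arbitrary correlation and variance not exceeding that of the errors. We show that the worst-case Type-I error, over covariates and correlations, is governed by one number $\kappa$ attached to the rotation: to be valid, the test must compare minus the logarithm of its $p$-value with a threshold of order $\kappa$. When all $n-1$ contrasts are used, $\kappa$ is at least of the order of $\log n$ plus the number of vertices of the convex hull of the locations. The worst-case Type-I error of the uncorrected test therefore tends to one. On a grid in a convex domain with $C^2$ boundary, the smallest possible $\kappa$ has exact order $n^{1/3}$. It becomes $n^{o(1)}\min\{n^{1/3},(n/d)^{1/2}\}$ if only $n-d\ge n/2$ contrasts are required. On a square grid with a symmetric mesh, the cosine eigenbasis of the smoother has $\kappa$ of order $n^{1/2}\log n$, whereas an explicit rotation achieves $O(n^\varepsilon)$ for any given $\varepsilon>0$.

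*Keywords:* convex hull, randomization test, semiparametric regression, spectral leakage.

*2020 MSC:* Primary 62G09, Secondary 62M30, 42B05

## 1. Introduction

This work gives lower and upper bounds for a family of resampling tests on the linear term of a spatial regression model. The starting point is Spatial Regression with Partial Differential Equation regularization (SR-PDE) [19]. There, a response observed at locations $\mathbf p_1,\dots,\mathbf p_n$ is written as $z_i=\beta w_i+f(\mathbf p_i)+\epsilon_i$, and the field $f$ is fitted by penalized finite elements.

To test $\beta=0$, Ferraccioli, Sangalli and Finos [7] combine sign-flipping of score contributions [10] with a preliminary rotation of the residuals [11, 13]. They rotate by the eigenvectors of the smoothing matrix. With i.i.d. errors, the variance of the statistic is then the same under every flip. The resulting eigen sign-flip test is proposed as a way to lessen the effect of spatial dependence without a parametric model for the correlation. It is extended, and its asymptotic exactness is studied, in [4, 8], where $f$ is a fixed function. Similar randomizations are used in ecology [21] and in graph signal processing [16].

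These works leave open how much spatial correlation the rotation removes, and whether a different rotation could remove it all. Negative results exist for neighboring problems. Autocorrelation-robust Wald tests often have size one, because stationary processes can concentrate near sinusoids [17]. The sign test over-rejects under equicorrelation [3]. The standard trigonometric matrix algebras cannot precondition all multilevel Toeplitz matrices optimally [15]. To our knowledge, no earlier result determines the best rotation for a sign-flip test, or bounds what all rotations can achieve.

Here we take Gaussian errors and let $f$ be any stationary Gaussian field whose variance is at most the error variance. We allow every rotation that does not depend on the covariate or the response. Its *inflation factor* $\kappa$ is the supremum, over such fields, of the largest eigenvalue of the correlation matrix of the rotated data. We obtain three groups of results.

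First, we bound $\kappa$ from below. For arbitrary locations, a rotation using all $n-1$ contrasts has $\kappa\ge c(v+\log n)$, where $v$ is the number of vertices of the convex hull of the locations (Theorem 1). On a grid in a domain with $C^2$ boundary, the regularity assumed in [7], it has $\kappa\ge cn^{1/3}$. We also bound the gain from discarding contrasts (Theorem 2).

Second, for grids in convex sets, we construct a rotation with $\kappa\le C_\varepsilon v(n/v^3)^\varepsilon$ (Theorem 3). For these designs the optimal inflation is thus the number of corners of the design, up to a factor $n^{o(1)}$. In smooth convex domains the two bounds agree up to constants.

Third, we show by finite sample inequalities that $\kappa$ governs the worst-case level of the test (Theorem 4). After a calibration that is uniform over covariates, it also determines which effects of a white noise covariate can be detected (Proposition 3). On a grid in a smooth convex domain, the best rotation using all contrasts detects effects down to the order $n^{-1/3}$, and no further.

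The lower bounds rest on inequalities of Yudin [22], of McGehee, Pigno and Smith [14], and of Remez type [2]. The construction uses local cosine bases [6], and the level bound uses a Gaussian Brascamp–Lieb inequality [5].

Section 2 describes the model and the tests. Section 3 studies the inflation factor, and Section 4 derives the consequences for testing. Section 5 treats the SR-PDE eigenbasis on a square. Section 6 discusses the scope of the results.

## 2. Model

Let $\mathcal S=\{\mathbf p_1,\dots,\mathbf p_n\}\subset\mathbb R^2$ consist of $n\ge2$ distinct locations, and let

$$z_i=\beta w_i+f(\mathbf p_i)+\epsilon_i,\qquad i\in\{1,\dots,n\}.$$

The covariate $\mathbf w\in\mathbb R^n$ is deterministic unless stated otherwise. We test $H_0:\beta=0$ against $H_1:\beta\neq0$. The following assumption holds throughout.

**Assumption 1.** The errors are i.i.d. $\mathcal N(0,\sigma^2)$. The field $f$ is a stationary Gaussian field on $\mathbb R^2$, independent of the errors, with any constant mean, continuous covariance, and variance at most $\sigma^2$.

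We set $\sigma=1$, since the tests are scale invariant. By Bochner's theorem, the admissible covariances of $f$ are the functions $\int\cos(\boldsymbol\omega\cdot\mathbf x)\,F(d\boldsymbol\omega)$, where $F$ is a measure of mass at most one. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated.

### 2.1. The eigen sign-flip test

Take linear finite elements on a connected triangulation covering $\mathcal S$. Let $\boldsymbol\Psi$ be the matrix of their values at the locations. Let $\mathbf R_0$ and $\mathbf R_1$ be the mass and stiffness matrices, and put $\mathbf P=\mathbf R_1\mathbf R_0^{-1}\mathbf R_1$. For a nonrandom $\lambda>0$, the SR-PDE smoother under $H_0$ is

$$\mathbf H=\boldsymbol\Psi(\boldsymbol\Psi^\top\boldsymbol\Psi+n\lambda\mathbf P)^{-1}\boldsymbol\Psi^\top .$$

The quadratic form $\mathbf z^\top(\mathbf I-\mathbf H)\mathbf z$ is the minimum over $\mathbf g$ of $\|\mathbf z-\boldsymbol\Psi\mathbf g\|^2+n\lambda\,\mathbf g^\top\mathbf P\mathbf g$. It vanishes exactly when $\mathbf z$ is constant. Hence $\mathbf I-\mathbf H$ has $m=n-1$ positive eigenvalues $r_j$, with orthonormal eigenvectors $\mathbf u_j\perp\mathbf 1$. For $\boldsymbol\pi\in\{-1,1\}^m$, the flipped statistic of [7, Section 4.2] is

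$$T_{\boldsymbol\pi}=\sum_{j=1}^m\pi_j\,r_j\,(\mathbf u_j^\top\mathbf w)(\mathbf u_j^\top\mathbf z).\tag{1}$$

### 2.2. General rotations

A *rotation* is an $n\times m$ real matrix $\mathbf U$, with $m\geq1$, whose columns $\mathbf u_j$ are orthonormal and orthogonal to $\mathbf 1$. It is *complete* if $m=n-1$. A rotation and any weights $r_j>0$ define a statistic (1), with $p$-value

$$p_{\mathbf U}=2^{-m}\,\#\{\boldsymbol\pi:|T_{\boldsymbol\pi}|\ge|T_{\mathbf 1}|\}.$$

The rotation and the weights may depend on the locations, the mesh and $\lambda$, but not on $\mathbf w$ or $\mathbf z$. All these tests share the variance invariance of [7, Proposition 4]. All are valid when $f$ is constant, because under $H_0$ the variables $\mathbf u_j^\top\mathbf z$ are then independent and symmetric.

We define the inflation factor by

$$\kappa(\mathbf U)=\sup_F\ \lambda_{\max}\{\operatorname{Corr}(\mathbf U^\top\mathbf z)\}\ \ge 1 .$$

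It is unchanged by invertible affine maps of the locations. For $\mathbf u\in\mathbb R^n$, write $\hat u(\boldsymbol\omega)=\sum_iu_i\exp(\mathrm i\,\boldsymbol\omega\cdot\mathbf p_i)$, and set

$$\mathcal L(\mathbf U)=\sup_{\boldsymbol\omega\in\mathbb R^2}\sum_{j=1}^m\frac{|\hat u_j(\boldsymbol\omega)|^2}{1+|\hat u_j(\boldsymbol\omega)|^2}.$$

Roughly, $\mathcal L$ counts the rotated coordinates in which a single plane wave exceeds the noise. The test treats these coordinates as independent pieces of evidence.

**Proposition 1.** *Every rotation satisfies $\mathcal L(\mathbf U)/2\le\kappa(\mathbf U)\le1+\mathcal L(\mathbf U)$.*

**Proof.** For $\mathbf a\in\mathbb R^m$, the Cauchy–Schwarz inequality gives $|\sum_j a_j\hat u_j|^2\le\mathcal L\sum_j a_j^2(1+|\hat u_j|^2)$. Therefore

$$\operatorname{Var}(\mathbf a^\top\mathbf U^\top\mathbf z)=\|\mathbf a\|^2+\int\Big|\sum_ja_j\hat u_j\Big|^2dF\le(1+\mathcal L)\sum_ja_j^2\operatorname{Var}(\mathbf u_j^\top\mathbf z).$$

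Conversely, let $F$ be a unit mass at $\boldsymbol\omega$, and put $b_j=\hat u_j(\boldsymbol\omega)\{1+|\hat u_j(\boldsymbol\omega)|^2\}^{-1/2}$. The correlation matrix dominates $\operatorname{Re}(\mathbf b\mathbf b^*)$. This matrix is positive semidefinite, has rank at most two, and has trace $\sum_j|b_j|^2$. $\square$

**Remark 1.** Bounding the variance of $f$ by another fixed multiple of $\sigma^2$ changes only the constants in Proposition 1. Requiring $f$ to have a smooth spectral density does not change $\kappa$ at all: multiply its covariance by $\exp(-\eta|\mathbf x|^2)$ and let $\eta\to0$.

## 3. Asymptotic properties of the inflation factor

### 3.1. Lower bounds

Let $\Gamma$ be a finitely generated subgroup of $\mathbb R^2$ containing $\mathcal S$, with $\mathbb Z$-basis $\mathbf g_1,\dots,\mathbf g_\nu$. Each $\mathbf a\in\Gamma\cong\mathbb Z^\nu$ defines a character $\chi_{\mathbf a}$ of the torus $\mathbb T^\nu$. We regard $\hat u$ as the polynomial $\sum_i u_i\chi_{\mathbf p_i}$, evaluated at $(\boldsymbol\omega\cdot\mathbf g_1,\dots,\boldsymbol\omega\cdot\mathbf g_\nu)$. These points are dense in $\mathbb T^\nu$ by Kronecker's theorem, so the supremum defining $\mathcal L$ is at least the average over $\mathbb T^\nu$.

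Integrals and norms in this subsection refer to the uniform probability on the torus. For a unit vector $\mathbf u$, put $\delta(\mathbf u)=\int|\hat u|^2/(1+|\hat u|^2)$. By Cauchy–Schwarz and Parseval,

$$\|\hat u\|_1^2\le\delta(\mathbf u)\int(1+|\hat u|^2)=2\delta(\mathbf u).$$

Proposition 1 then yields

$$\kappa(\mathbf U)\ge\frac12\sum_j\delta(\mathbf u_j)\ge\frac14\sum_j\|\hat u_j\|_1^2.\tag{2}$$

The next lemma is a form of Yudin's inequality [22]. For completeness we include a proof, which follows the factorization method of Fournier [9].

**Lemma 1** ([9, 22]). *Let $\mathbf u$ vanish outside $A\subset\mathcal S$, and let $V$ be the set of vertices of the convex hull of $A$. Then $\sum_{\mathbf p_i\in V}u_i^2\le8\|\hat u\|_1^2$.*

**Proof.** Choose axes so that the points of $A$ have distinct abscissae. Let $\mathbf a_1,\dots,\mathbf a_K$ be the vertices of the lower hull, with abscissae $x_1<\dots<x_K$. The slopes of the edges increase strictly, so these vertices lie on the graph of a strictly convex function $\varphi:\mathbb R\to\mathbb R$. No point of $A$ lies strictly below this graph.

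Write $\hat u=g\bar h$ with $|g|=|h|=|\hat u|^{1/2}$. Then $\langle g,\chi_{\mathbf a}h\rangle$ is the entry of $\mathbf u$ at $\mathbf a$ if $\mathbf a\in A$, and is zero otherwise. For $E\subset\Gamma$, let $P[E]$ be the orthogonal projection of $L^2(\mathbb T^\nu)$ onto the closed span of $\{\chi_{\mathbf a}h:\mathbf a\in E\}$. Note that $P[E]\chi_{\mathbf a}=\chi_{\mathbf a}P[E-\mathbf a]$.

Among the points of $\Gamma$ with abscissa less than $x_k$, let $B_k$ contain those strictly below the graph, and let $C_k$ contain those on or below it. Put $C_{K+1}=\Gamma$. Since $\mathbf a_k\in C_{k+1}$ and $P[B_k]g=0$,

$$\langle g,\chi_{\mathbf a_k}h\rangle=\big\langle(P[C_{k+1}]-P[C_k])g,\ \chi_{\mathbf a_k}h\big\rangle+\big\langle g,\ \chi_{\mathbf a_k}(P[C_k-\mathbf a_k]-P[B_k-\mathbf a_k])h\big\rangle .$$

The sets $C_k$ increase with $k$. For $x<0$, the function $t\mapsto\varphi(t+x)-\varphi(t)$ is strictly decreasing, and hence

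$$C_{k+1}-\mathbf a_{k+1}\subset B_k-\mathbf a_k\subset C_k-\mathbf a_k,\qquad k<K.$$

In each of the two terms, the differences of projections are therefore mutually orthogonal projections as $k$ varies. By Bessel's inequality, each term has $\ell^2$ norm in $k$ at most $\|g\|_2\|h\|_2=\|\hat u\|_1$. The lower hull thus contributes at most $4\|\hat u\|_1^2$, and the same holds for the upper hull. $\square$

**Theorem 1.** *Let $v$ be the number of vertices of the convex hull of $\mathcal S$. Every complete rotation satisfies*

$$\kappa(\mathbf U)\ge c\,(v+\log n).$$

*If the locations are linearly independent over $\mathbb Q$, every rotation with $m$ columns satisfies $\kappa(\mathbf U)\ge m/6$.*

**Proof.** Each row of a complete rotation has squared norm $1-1/n\ge1/2$. Summing Lemma 1 over the columns and using (2) gives $\kappa\ge v/64$.

The inequality of McGehee, Pigno and Smith [14] states that, for integers $k_1<\dots<k_n$ and complex numbers $a_i$,

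$$\sum_i|a_i|/i\le C\Big\|\sum_ia_ie^{\mathrm ik_it}\Big\|_{L^1(\mathbb T)}.$$

Choose $\mathbf q\in\mathbb Z^\nu$ whose scalar products with the locations, viewed in $\mathbb Z^\nu$, are distinct. Number the locations in increasing order of these products. Apply the inequality to $t\mapsto\hat u(\boldsymbol\theta+t\mathbf q)$ and average over $\boldsymbol\theta\in\mathbb T^\nu$. This gives $\sum_i|u_i|/i\le C\|\hat u\|_1$. Since $|u_i|\le\|\hat u\|_1$, we obtain $\sum_iu_i^2/i\le C\|\hat u\|_1^2$. Summing over the columns gives $\kappa\ge c\log n$.

If the locations are rationally independent, the $\chi_{\mathbf p_i}$ are independent and uniform on the unit circle. For a unit vector, $\int|\hat u|^4\le2$, and Cauchy–Schwarz gives $1\le\delta(\mathbf u)\int|\hat u|^2(1+|\hat u|^2)\le3\delta(\mathbf u)$. The last claim follows from (2). $\square$

Locations drawn independently from a density are almost surely rationally independent. The corresponding bound exploits arbitrarily high frequencies. On a grid, frequencies beyond the Nyquist range add nothing, and the boundary of the domain becomes the obstacle.

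The count in the next lemma is classical for the disc [1]. We need it uniformly over translates of the lattice.

**Lemma 2.** *Let $\Omega$ be a bounded domain with $C^2$ boundary. There are $c_1,\rho_0>0$, depending on $\Omega$, such that the convex hull of $\rho\overline\Omega\cap(\mathbb Z^2+\mathbf t)$ has at least $c_1\rho^{2/3}$ vertices for all $\rho\ge\rho_0$ and $\mathbf t\in\mathbb R^2$.*

**Proof.** Constants may depend on $\Omega$. Let $\mathbf x_0\in\overline\Omega$ be farthest from the origin. The boundary has positive curvature near $\mathbf x_0$, so its outer normals there fill an arc $J$ of directions. Write $\mathbf x_{\boldsymbol\theta}$ for the nearby boundary point with normal $\boldsymbol\theta\in J$. After shrinking $J$,

$$(\mathbf x_{\boldsymbol\theta}-\mathbf y)\cdot\boldsymbol\theta\ge c\,|\mathbf x_{\boldsymbol\theta}-\mathbf y|^2,\qquad\mathbf y\in\overline\Omega,\ \boldsymbol\theta\in J.\tag{3}$$

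For boundary points $\mathbf y$ near $\mathbf x_0$, this follows from the curvature. For the other boundary points, it follows by continuity from the case $\mathbf x_{\boldsymbol\theta}=\mathbf x_0$. It extends to $\overline\Omega$ because it describes a disc. By $C^2$ regularity, $\overline\Omega$ also contains a disc of a fixed radius $a$ tangent to the boundary at each $\mathbf x_{\boldsymbol\theta}$.

Put $Q=(a\rho)^{1/3}$. For large $\rho$, there are at least $cQ^2$ primitive vectors $\mathbf q\in\mathbb Z^2$ with $Q/2\le|\mathbf q|\le Q$ and $\boldsymbol\theta=\mathbf q/|\mathbf q|\in J$. The lattice lines orthogonal to $\mathbf q$ are $1/|\mathbf q|$ apart, and their lattice points are $|\mathbf q|$ apart. One of these lines has depth between $1/|\mathbf q|$ and $2/|\mathbf q|$ below the tangent at $\rho\mathbf x_{\boldsymbol\theta}$. It cuts the dilated inner disc in a chord of length at least $2(a\rho/Q)^{1/2}=2Q$, which must contain a lattice point. Hence some vertex of the hull has depth at most $4/Q$. By (3), this vertex is within $C(\rho/Q)^{1/2}$ of $\rho\mathbf x_{\boldsymbol\theta}$.

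The normal is Lipschitz along the boundary. If one vertex serves two directions, they therefore differ by at most $C(\rho Q)^{-1/2}\le CQ^{-2}$. Distinct primitive vectors of length at most $Q$ make an angle of at least $Q^{-2}$. Each vertex thus serves a bounded number of directions, and there are at least $cQ^2$ vertices. $\square$

**Theorem 2.** *Let $\Omega$ be a bounded domain and $\mathcal S=\overline\Omega\cap\rho^{-1}\mathbb Z^2$, with $\rho$ sufficiently large. Let $\mathbf U$ be a rotation with at least $n-d$ columns, where $1\le d\le n/2$. Then $\kappa(\mathbf U)\ge c_\Omega\log^2n$. If the boundary of $\Omega$ is $C^2$, then also*

$$\kappa(\mathbf U)\ge c_\Omega\min\{n^{1/3},(n/d)^{1/2}\}.$$

**Proof.** Constants may depend on $\Omega$. Rescale so that $\mathcal S=\rho\overline\Omega\cap\mathbb Z^2$, and take $\Gamma=\mathbb Z^2$. We have $n\asymp\rho^2$.

For the first bound we use the trigonometric Remez inequality [2, Section 5.1]. If a real trigonometric polynomial of degree at most $K$ in one variable is bounded by one outside a set of normalized measure $s\le1/4$, then it is everywhere bounded by $e^{CKs}$.

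Let $\mathbf u$ be a unit vector and put $s^2=2\delta(\mathbf u)$. The polynomial $|\hat u|^2$ has degree at most $K=\lceil C\rho\rceil$ in each variable, and it exceeds one on a set of measure at most $s^2$. Suppose that $s\le1/4$. For $\omega_2$ outside a set of measure at most $s$, the corresponding section of this set has measure at most $s$. Applying the Remez inequality first in $\omega_1$ and then in $\omega_2$ gives $|\hat u|^2\le e^{2CKs}$ everywhere. Thus

$$1=\int|\hat u|^2\le(1+e^{2CKs})\,\delta(\mathbf u)\le s^2e^{2CKs}.$$

This forces $s\ge cK^{-1}\log K$, an inequality that also holds if $s>1/4$. So $\delta(\mathbf u)\ge cn^{-1}\log^2n$, and (2) gives the first bound.

For the second bound, take an integer $1\le k\le\rho/\rho_0$ and split $\mathcal S$ into its $k^2$ classes modulo $k\mathbb Z^2$. Restricting $\mathbf u$ to a class replaces $\hat u$ by an average of $k^2$ of its translates, multiplied by constants of modulus one. This does not increase the $L^1$ norm. Let $V$ be the union of the sets of hull vertices of the classes. Lemmas 1 and 2 give

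$$\sum_{\mathbf p_i\in V}u_i^2\le8k^2\|\hat u\|_1^2,\qquad|V|\ge c_1k^2(\rho/k)^{2/3}.$$

The matrix $\mathbf I-\mathbf U\mathbf U^\top$ is positive semidefinite with trace at most $d$. The rows of $\mathbf U$ indexed by $V$ therefore have total squared norm at least $|V|-d$. By (2),

$$\kappa(\mathbf U)\ge(|V|-d)/(32k^2).$$

Let $k$ be the least positive integer with $c_1k^{4/3}\rho^{2/3}\ge2d$, so that $k\asymp\max(1,d^{3/4}\rho^{-1/2})$. If $k\le\rho/\rho_0$, we obtain $\kappa\ge c(\rho/k)^{2/3}$. Otherwise the same inequality follows from $\kappa\ge1$. Finally, $(\rho/k)^{2/3}\asymp\min(\rho^{2/3},\rho d^{-1/2})$. $\square$

### 3.2. Construction of a near-optimal rotation

Fix $\gamma\in(0,1]$. For a finite set $A\subset\mathbb R^2$, define

$$N(A)=\min\ \sup_{\boldsymbol\omega}\sum_j|\hat b_j(\boldsymbol\omega)|^\gamma,$$

where the minimum is over real orthonormal bases $(\mathbf b_j)$ of $\mathbb R^A$. This quantity is invariant under invertible affine maps, and the standard basis gives $N(A)\le|A|$. Taking unions and tensor products of bases gives

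$$N(A\cup A')\le N(A)+N(A'),\qquad N(A+A')\le N(A)N(A').\tag{4}$$

The first inequality requires $A$ and $A'$ to be disjoint. The second requires the sums $\mathbf a+\mathbf a'$ to be distinct.

We start with a segment. We use the local cosines of Coifman and Meyer [6] on a partition refined toward the endpoints, as done in [12] for a different purpose.

**Lemma 3.** *If $A$ consists of $L=2^l$ equally spaced collinear points, then $N(A)\le C_\gamma L^{\gamma/2}$.*

**Proof.** We may assume $L\ge4$ and $A=\{1/2,3/2,\dots,L-1/2\}$. Cut $[0,L]$ at

$$1,\,2,\,4,\,\dots,\,L/2,\,3L/4,\,\dots,\,L-2,\,L-1.$$

To a cut point $a$, attach the radius $\eta_a=\min(a,L-a)/4$. The intervals $(a-\eta_a,a+\eta_a)$ are disjoint. Take a smooth function $\vartheta$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, and satisfies $\vartheta(t)^2+\vartheta(-t)^2=1$. For consecutive cut points $a<b$, put $h=b-a$ and consider the functions

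$$\vartheta\Big(\frac{x-a}{\eta_a}\Big)\,\vartheta\Big(\frac{b-x}{\eta_b}\Big)\sqrt{\frac2h}\,\cos\frac{\pi(k+1/2)(x-a)}h,\qquad0\le k<h.\tag{5}$$

Together with the unit vectors at the two extreme sites, they form an orthonormal basis. Indeed, the cosines restricted to the sites in $[a,b]$ form the orthonormal DCT-IV basis, and they are even about $a$ and odd about $b$. The functions (5) arise from these block bases by plane rotations of the disjoint pairs of coordinates $a\pm t$, $0<t<\eta_a$, with cosine $\vartheta(t/\eta_a)$ and sine $\vartheta(-t/\eta_a)$.

The window in (5) equals $G\{(x-a)/h\}$, where $G$ is one of two fixed smooth functions with compact support. By Poisson summation, the transform of (5) at $\omega$ has modulus at most

$$C_\gamma h^{1/2}\sum_\pm\big[1+h\operatorname{dist}\{\omega\pm\pi(k+1/2)/h,\ 2\pi\mathbb Z\}\big]^{-2/\gamma}.$$

The frequencies $\pm\pi(k+1/2)/h$ are $\pi/h$ apart on the circle. The sum over $k$ of the $\gamma$-th powers is therefore at most $C_\gamma h^{\gamma/2}$. Summing over the dyadic lengths $h$ proves the lemma. $\square$

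Tensor products now cover rectangles. The difficulty is a side of arbitrary slope, along which the lattice points form an irregular staircase. The next lemma reduces a polygon with $s$ points to polygons with about $\sqrt s$ points, and iterates.

Let $\mathcal P_k$ be the family of finite subsets of $\mathbb Z^2$ defined by at most $k$ linear inequalities, strict or not.

**Lemma 4.** *Every $A\in\mathcal P_k$ satisfies $N(A)\le C_{k,\gamma}|A|^{3\gamma}$.*

**Proof.** Let $s=|A|\ge1$. After a unimodular change of coordinates, $A$ meets at most $C\sqrt s$ vertical lines. This is clear if $A$ is collinear. Otherwise its hull has area less than $s$ by Pick's theorem, and so lies in an ellipse of area at most $4s$ by John's theorem. Minkowski's theorem, applied to the polar of the centered ellipse, gives a primitive integer linear form that varies by at most $C\sqrt s$ on $A$. We take this form as the first coordinate.

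Each column of $A$ is an interval of integers. Partition it into its maximal dyadic blocks $\{2^ly,\dots,2^l(y+1)-1\}$. There are at most two blocks of each length, and $0\le l\le\log_2s$. Define

$$A_l=\{(x,y)\in\mathbb Z^2:(x,2^ly)\in A,\ (x,2^l(y+1)-1)\in A\}\in\mathcal P_{2k}.$$

A block contained in $A$ is maximal exactly when its parent is not contained in $A$. The maximal blocks of length $2^l$ are thus indexed by the two sets

$$A_{l,e}=\{(x,y)\in\mathbb Z^2:(x,2y+e)\in A_l\}\setminus A_{l+1},\qquad e\in\{0,1\}.$$

Each of these has at most $C\sqrt s$ points. Classify its points by the first inequality of $A_{l+1}$ that they violate. This splits $A_{l,e}$ into at most $2k$ sets $A'\in\mathcal P_{4k}$.

Consequently $A$ is a disjoint union of at most $4k(1+\log_2s)$ sets of the form

$$\{(x,2^l(2y+e)):(x,y)\in A'\}+\{(0,t):t=0,\dots,2^l-1\},$$

in each of which all sums are distinct. By (4) and Lemma 3,

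$$N(A)\le C_{k,\gamma}\,s^\gamma\max\{N(A'):A'\in\mathcal P_{4k},\ |A'|\le C\sqrt s\}.$$

Suppose that, for every $k$, we have $N(A)=O(|A|^\theta)$ on $\mathcal P_k$. The last display gives the same statement with $\gamma+\theta/2$ in place of $\theta$. The statement holds for $\theta=1$, and the iterates converge to $2\gamma$. After finitely many steps the exponent is at most $3\gamma$. $\square$

**Theorem 3.** *Let $\mathcal S$ be the set of all points of a planar lattice in a bounded convex set, and let $v$ be the number of vertices of its hull. Let $0<\varepsilon\le1/6$, let $d$ be an integer with $1\le d\le n/2$, and put $k=\min\{v,(n/d)^{1/2}\}$. There is a rotation with at least $n-d$ columns such that*

$$\kappa(\mathbf U)\le C_\varepsilon\,k\,(n/k^3)^\varepsilon.$$

*In particular, there is a complete rotation with $\kappa(\mathbf U)\le C_\varepsilon v(n/v^3)^\varepsilon\le C'_\varepsilon n^{1/3}$.*

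**Proof.** Take the lattice to be $\mathbb Z^2$ and set $\gamma=\varepsilon/3$. We first find $\mathcal S'\subset\mathcal S$ such that

$$|\mathcal S\setminus\mathcal S'|\le d/2,\qquad N(\mathcal S')\le C_\varepsilon k^{1-3\varepsilon}n^\varepsilon.\tag{6}$$

If $\mathcal S$ is collinear, Lemma 4 allows $\mathcal S'=\mathcal S$. Otherwise its hull has area less than $n$.

We use an observation going back to Rényi and Sulanke [18]: a convex $j$-gon of area at most $n$ has three consecutive vertices spanning an area of at most $Cn/j^3$. To see this, use John's theorem to find an area-preserving affine image with perimeter at most $C\sqrt n$. By averaging, some vertex has exterior angle at most $6\pi/j$ and adjacent sides of length at most $C\sqrt n/j$.

Cut such triangles off the hull successively, for $j=v,v-1,\dots,4$, until one triangle remains. Each new side is assigned to the remaining polygon. This partitions $\mathcal S$ into sets $\mathcal S_v,\dots,\mathcal S_3\in\mathcal P_3$. By Pick's theorem, a lattice triangle of area $a$ contains at most $2a+2\le6a$ lattice points. Hence $1\le|\mathcal S_j|\le Cn/j^3$, which also recovers the classical bound $v\le Cn^{1/3}$.

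Let $k'=\min\{v,\lceil C_0(n/d)^{1/2}\rceil\}$ and $\mathcal S'=\mathcal S_3\cup\dots\cup\mathcal S_{k'}$. For a large absolute constant $C_0$, the number of omitted points is at most $\sum_{k'<j\le v}Cn/j^3\le d/2$. By (4) and Lemma 4,

$$N(\mathcal S')\le C_\varepsilon\sum_{j\le k'}(n/j^3)^\varepsilon\le C_\varepsilon k^{1-3\varepsilon}n^\varepsilon.$$

This proves (6).

It remains to make the constant vector a member of the basis. Put $n'=|\mathcal S'|$ and $N=N(\mathcal S')$. Let $\mathbf B$ be an orthogonal matrix attaining $N$, and let $\mathbf y(\boldsymbol\omega)$ be the vector of transforms of its columns. Write $\|\mathbf y\|_\gamma^\gamma=\sum_j|y_j|^\gamma$. Since $\|\mathbf y\|_2=\sqrt{n'}$, we have $(n')^{\gamma/2}\le N$.

Let $\boldsymbol\xi=\mathbf y(\mathbf 0)/\sqrt{n'}$, and choose the sign of the first column so that $\xi_1\le0$. Let $\mathbf O$ be the reflection that exchanges $\boldsymbol\xi$ and the first unit vector $\mathbf e_1$. The first column of $\mathbf B\mathbf O$ is $\mathbf 1/\sqrt{n'}$. Since $\|\boldsymbol\xi-\mathbf e_1\|_2\ge\sqrt2$, we have $\mathbf O\mathbf y=\mathbf y-\zeta(\boldsymbol\xi-\mathbf e_1)$ with $|\zeta|\le\sqrt{2n'}$. Thus

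$$\|\mathbf O\mathbf y\|_\gamma^\gamma\le N+(2n')^{\gamma/2}\{N(n')^{-\gamma/2}+1\}\le4N.$$

The other columns of $\mathbf B\mathbf O$, extended by zero to $\mathcal S$, form a rotation with at least $n-\lfloor d/2\rfloor-1\ge n-d$ columns. Because $x^2/(1+x^2)\le x^\gamma$ for $x\ge0$, Proposition 1 gives $\kappa\le1+4N$. $\square$

Combining Theorems 2 and 3 with $v\le Cn^{1/3}$ gives the following.

**Corollary 1.** *Let $\Omega$ be a bounded convex domain with $C^2$ boundary, and let $\mathcal S=\overline\Omega\cap\rho^{-1}\mathbb Z^2$. Let $\kappa_d^*$ be the infimum of $\kappa(\mathbf U)$ over rotations with at least $n-d$ columns. As $\rho\to\infty$,*

$$\kappa_1^*\asymp n^{1/3},\qquad\kappa_d^*=n^{o(1)}\min\{n^{1/3},(n/d)^{1/2}\}\quad\text{uniformly in }1\le d\le n/2.$$

## 4. Hypothesis testing

The inflation factor concerns only second moments. The statistic (1) may be dominated by a few terms, so its randomization distribution need not be close to normal. We therefore relate $\kappa$ to the $p$-value by finite sample inequalities.

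### 4.1. Type-I error

For $\mathbf x\in\mathbb R^m$ and uniform random signs $\boldsymbol\pi$, write $S=\sum_j\pi_jx_j$, $T=\sum_jx_j$ and $p(\mathbf x)=\Pr(|S|\ge|T|)$. Define

$$L(t)=\sum_j\log\{1+\tanh(tx_j)\},\qquad L^*=\sup_{t\ge0}L(t).$$

The quantity $e^{L(t)}$ is a known likelihood ratio for testing symmetry [20]. Chernoff's bound reads $\Pr(S\ge T)\le e^{-L^*}$. We need an inequality in the other direction.

**Lemma 5.** *If $T>0$, then $\log\{1/p(\mathbf x)\}\le(\sqrt{L^*}+2)^2$.*

**Proof.** If no $x_j$ is negative, then $\Pr(S\ge T)=e^{-L^*}$ and the claim follows. Otherwise put $\Lambda(t)=\sum_j\log\cosh(tx_j)$. The function $L(t)=tT-\Lambda(t)$ has its maximum at some $t_0>0$ and tends to $-\infty$. Let

$$I(t)=t\Lambda'(t)-\Lambda(t)=\int_0^tu\Lambda''(u)\,du,$$

so that $I(t_0)=L^*$. Since $\Lambda''$ decreases on $[0,\infty)$, we have $t^2\Lambda''(t)\le2I(t)$.

Choose $t_1=t_0+h$, with $h>0$, such that

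$$L(t_0)-L(t_1)=\int_{t_0}^{t_1}(t_1-u)\Lambda''(u)\,du=1.$$

Monotonicity of $\Lambda''$ gives $\int_{t_0}^{t_1}(u-t_0)\Lambda''(u)\,du\le1$. Hence $\int_{t_0}^{t_1}\Lambda''$ is at most $2/h$. It is also at most $h\Lambda''(t_0)$, and so at most $\{2\Lambda''(t_0)\}^{1/2}$. Writing $I_1=I(t_1)$, we obtain

$$I_1\le L^*+t_0\{2\Lambda''(t_0)\}^{1/2}+1\le(\sqrt{L^*}+1)^2.$$

Let $Q$ be the law of the signs with density $e^Y$, where $Y=t_1S-\Lambda(t_1)$. Under $Q$, the variable $Y$ has mean $I_1$ and variance $t_1^2\Lambda''(t_1)\le2I_1$. Moreover,

$$Q(S<T)\le E_Qe^{-h(S-T)}=e^{L(t_1)-L(t_0)}<1/2.$$

Cauchy–Schwarz gives $E_Q(Y\mid S\ge T)\le I_1+2\sqrt{I_1}$. By Jensen's inequality,

$$p(\mathbf x)\ge E_Q(e^{-Y};S\ge T)\ge\tfrac12\exp(-I_1-2\sqrt{I_1})\ge\exp\{-(\sqrt{I_1}+1)^2\}.\qquad\square$$

**Proposition 2.** *Let $\mathbf X$ be a centered Gaussian vector with variances $\sigma_j^2$, and suppose that $\operatorname{Cov}(\mathbf X)\preceq\kappa\operatorname{diag}(\sigma_j^2)$ for some $\kappa\ge1$. For every $s>0$,*

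$$\Pr\big[\log\{1/p(\mathbf X)\}>(\sqrt{\kappa s}+2)^2\big]\le C(1+s)e^{-s}.$$

*The constant does not depend on the dimension, the variances or $\kappa$.*

**Proof.** By Lemma 5 and the symmetry of $\mathbf X$, it suffices to show that $\Pr(L^*>\kappa s)\le C(1+s)e^{-s}$. Under the covariance condition, [5, Theorem 1(i)] states that, for nonnegative measurable functions $g_j$,

$$E\prod_jg_j(X_j)^{1/\kappa}\le\prod_j\{Eg_j(X_j)\}^{1/\kappa}.\tag{7}$$

Put $D(t)=\sum_j\min(1,t^2\sigma_j^2)$. Fix $\tau>0$, let $J=\{j:\tau\sigma_j>1\}$, and define

$$G(t)=\frac12\sum_{j\in J}E\tanh(t|X_j|)+\frac{t^2}2\sum_{j\notin J}\sigma_j^2.$$

This function is continuous and nondecreasing, with $G(0)=0$ and $G(\tau)\le D(\tau)/2$. Divide $[0,\tau]$ into at most $1+D(\tau)/(2\kappa)$ intervals $[a,b]$ with $G(b)-G(a)\le\kappa$. For $t\in[a,b]$,

$$e^{L(t)}\le\max_{t'\in\{a,b\}}\ \prod_{j\in J}\{1+\tanh(bX_j^+-aX_j^-)\}\prod_{j\notin J}\frac{e^{t'X_j}}{\cosh(aX_j)}.$$

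A factor with $j\in J$ has mean $1+\frac12E\{\tanh(b|X_j|)-\tanh(a|X_j|)\}$. A factor with $j\notin J$ has mean at most

$$E\frac{\cosh(bX_j)}{\cosh(aX_j)}\le\frac{E\cosh(bX_j)}{E\cosh(aX_j)}=e^{(b^2-a^2)\sigma_j^2/2}.$$

The inequality holds because the ratio and its denominator are both nondecreasing in $|X_j|$, and hence nonnegatively correlated. By (7),

$$E\sup_{t\in[a,b]}e^{L(t)/\kappa}\le2e^{\{G(b)-G(a)\}/\kappa}\le2e.$$

Markov's inequality and a union bound give

$$\Pr\Big\{\sup_{t\le\tau}L(t)>\kappa s\Big\}\le2e\Big\{1+\frac{D(\tau)}{2\kappa}\Big\}e^{-s}.\tag{8}$$

Next, $(\sqrt{1+y}+\sqrt{1-y})/2\le1-y^2/8$ for $|y|\le1$, and $E\tanh^2(\tau X_j)\ge c\min(1,\tau^2\sigma_j^2)$. A second use of (7) yields an absolute constant $c_0>0$ such that

$$\Pr\{L(\tau)>0\}\le Ee^{L(\tau)/(2\kappa)}\le e^{-c_0D(\tau)/\kappa}.\tag{9}$$

The function $L$ is concave and $L(0)=0$. Thus $L(\tau)\le0$ implies $L(t)\le0$ for all $t\ge\tau$. If $D$ takes the value $\kappa s/c_0$, choose $\tau$ there and add (8) and (9). Otherwise $D<\kappa s/c_0$ everywhere, and we let $\tau\to\infty$ in (8). $\square$

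**Remark 2.** Proposition 2 implies $\Pr\{p(\mathbf X)\le\alpha\}\le\alpha^{1/\kappa-o(1)}$ as $\alpha\to0$ with $\kappa$ fixed. For integer $\kappa$, a simple example shows that the exponent is optimal. Take $k$ independent normal variables and repeat each $\kappa$ times. With probability $2^{1-k}$ all signs agree, and the $p$-value is then $2^{1-k\kappa}$.

For $\alpha\in(0,1)$, let $t_\alpha$ be the smallest $t\ge0$ such that, under $H_0$, $\Pr\{\log(1/p_{\mathbf U})>t\}\le\alpha$ for all $\mathbf w$ and $F$. The *calibrated test* rejects when $\log(1/p_{\mathbf U})>t_\alpha$.

**Theorem 4.** *Let Assumption 1 and $H_0$ hold. For any rotation $\mathbf U$, any positive weights and any $\alpha\in(0,1)$,*

$$\sup_{\mathbf w,F}\Pr(p_{\mathbf U}\le\alpha)\ge1-3\Big\{\frac{\log(2/\alpha)}{\kappa(\mathbf U)}\Big\}^{1/3},\tag{10}$$

*and*

$$\frac{(1-\alpha)^3}{27}\,\kappa(\mathbf U)-\log2\ \le\ t_\alpha\ \le\ C_\alpha\,\kappa(\mathbf U).\tag{11}$$

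**Proof.** The summands $X_j$ of $T_{\mathbf 1}$ satisfy the condition of Proposition 2 with $\kappa=\kappa(\mathbf U)$. This gives the upper bound in (11).

Fix $F$. Let $\kappa'$ be the largest eigenvalue of $\operatorname{Corr}(\mathbf U^\top\mathbf z)$, with unit eigenvector $\mathbf a$. Take the deterministic covariate

$$\mathbf w=\sum_j\frac{a_j}{r_j\operatorname{sd}(\mathbf u_j^\top\mathbf z)}\,\mathbf u_j.$$

Then $T_{\mathbf 1}\sim\mathcal N(0,\kappa')$, whereas $V=\sum_jX_j^2$ has mean one. Hoeffding's inequality gives

$$p_{\mathbf U}\le2\exp\{-T_{\mathbf 1}^2/(2V)\}.\tag{12}$$

With $b=\log(2/\alpha)$ and $y=(\kappa'/b)^{1/3}$, it follows that

$$\Pr(p_{\mathbf U}>\alpha)\le\Pr(V>y)+\Pr(T_{\mathbf 1}^2\le2yb)\le\frac1y+2\Big(\frac{yb}{\pi\kappa'}\Big)^{1/2}\le3\Big(\frac b{\kappa'}\Big)^{1/3}.$$

Taking the supremum over $F$ proves (10). For $t>t_\alpha$, apply (10) at the level $e^{-t}$. This gives $\alpha\ge1-3\{(t+\log2)/\kappa(\mathbf U)\}^{1/3}$, and letting $t$ decrease to $t_\alpha$ completes the proof. $\square$

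Theorems 1 and 2, together with (10), have the following consequence.

**Corollary 2.** *Fix a nominal level $\alpha\in(0,1)$. For any sequence of designs with $n\to\infty$ and any complete rotations, the supremum of the Type-I error over covariates and over fields satisfying Assumption 1 tends to one. This includes the eigen sign-flip test, for every mesh, every nonrandom $\lambda$ and every choice of eigenvectors. On the grids of Theorem 2, the same holds for all rotations with at least $n/2$ columns.*

The conclusion also holds for a fixed number $M$ of random flips with $(M+1)\alpha\ge1$. That test rejects with conditional probability at least $1-Mp_{\mathbf U}$, and (10) applies at arbitrarily small levels.

### 4.2. Power of the calibrated test

We now measure the cost of calibration on a favorable alternative, in which the covariate has no spatial structure.

**Proposition 3.** *Let Assumption 1 hold and fix $\alpha$. Consider a sequence of rotations with $m\ge n/2$ and $\kappa=\kappa(\mathbf U)\to\infty$. Let $\mathbf w$ have i.i.d. $\mathcal N(0,1)$ entries, independent of $f$ and the errors.*

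1. *If $f=0$ and $|\beta|(n/\kappa)^{1/2}\to0$, the power of the calibrated test tends to zero, for any positive weights.*
2. *If all $r_j=1$, $\kappa=o(n)$ and $|\beta|(n/\kappa)^{1/2}\to\infty$, its power tends to one, uniformly in $F$.*

**Proof.** For the first claim, condition on $\mathbf w$. When $f=0$ and $\beta=0$, the $p$-value is valid, so the rejection region has probability at most $e^{-t_\alpha}$. The likelihood ratio of the alternative has second moment $\exp(\beta^2\|\mathbf w\|^2)$. By Cauchy–Schwarz, the conditional power is at most $\exp\{(\beta^2\|\mathbf w\|^2-t_\alpha)/2\}$. This tends to zero in probability by (11).

For the second claim, put $\mathbf a=\mathbf U^\top\mathbf w\sim\mathcal N(\mathbf 0,\mathbf I_m)$ and $\boldsymbol\zeta=\mathbf U^\top(\mathbf z-\beta\mathbf w)$. These vectors are independent, and $E\|\boldsymbol\zeta\|^2\le2n$. Uniformly in $F$,

$$T_{\mathbf 1}=\beta m\{1+o_p(1)\}+O_p(\sqrt n),\qquad V=\sum_ja_j^2(\beta a_j+\zeta_j)^2=O_p\{n(1+\beta^2)\}.$$

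Since $n\beta^2/\{\kappa(1+\beta^2)\}\to\infty$, we get $T_{\mathbf 1}^2/(\kappa V)\to\infty$ in probability. The claim follows from (11) and (12). $\square$

In the setting of Corollary 1, the best complete rotation therefore has detection boundary $n^{-1/3}$. Allowing $d=\lfloor n/\log n\rfloor$ in Theorem 3 gives a calibrated test that detects effects of size $n^{-1/2+\varepsilon}$, for any fixed $\varepsilon>0$. Within this family, discarding a vanishing fraction of the observations improves the rate by a power of $n$.

## 5. Application to the square domain

The simulations in [7] use a square. For a regular design on this domain, we can compare an eigenbasis of the SR-PDE smoother with the rotation of Theorem 3.

Divide $[0,K]^2$ into unit cells and place the $n=K^2$ locations at their centers. Triangulate each cell by its two diagonals. For $x\in\{1/2,\dots,K-1/2\}$, put $\phi_0(x)=K^{-1/2}$ and

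$$\phi_k(x)=(2/K)^{1/2}\cos(\theta_kx),\qquad\theta_k=\pi k/K,\quad1\le k<K.$$

**Proposition 4.** *For this design and mesh, and every $\lambda>0$, the products $\phi_k\otimes\phi_l$ are eigenvectors of $\mathbf H$. The nonconstant ones form a complete rotation with $\kappa\asymp n^{1/2}\log n$.*

**Proof.** Reflect the mesh and the data evenly onto the torus $(\mathbb R/2K\mathbb Z)^2$, keeping the penalty coefficient $n\lambda$. The discrete Laplacian on the torus of an even finite element function is the even extension of its discrete Laplacian on the square. On even functions, the penalized criterion is thus four times the original one. The minimizer on the torus is unique, hence even, and so it restricts to the SR-PDE fit. The torus smoother commutes with integer translations and with both coordinate reflections. It is therefore a convolution whose kernel is even in each variable, and the products of cosines are eigenvectors.

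Summing geometric series gives, for $k\ge1$,

$$|\hat\phi_k(\omega)|=\frac{|(-1)^ke^{\mathrm iK\omega}-1|}{\sqrt{8K}}\left|\frac1{\sin\{(\omega+\theta_k)/2\}}+\frac1{\sin\{(\omega-\theta_k)/2\}}\right|.\tag{13}$$

At $\omega=\pi(K-1/2)/K$ both sines are positive, so $|\hat\phi_k(\omega)|\ge\sqrt K/\{\pi(K-k)\}$. There are at least $cK\log K$ pairs $k,l\ge1$ with $(K-k)(K-l)\le K$. At the frequency $(\omega,\omega)$, each of them contributes at least a constant to $\mathcal L$.

Conversely, each geometric series has modulus at most $\min\{K,\pi/\operatorname{dist}(\omega\pm\theta_k,2\pi\mathbb Z)\}$. For any $\omega$, the $j$-th largest of the numbers $|\hat\phi_k(\omega)|$ is thus at most $C\sqrt K/j$. Hence

$$\mathcal L\le\sum_{j,j'\ge1}\min\{1,CK^2/(jj')^2\}\le CK\log K.$$

Proposition 1 completes the proof. $\square$

By Proposition 3, the calibrated eigen sign-flip test with these eigenvectors has vanishing power against effects $o\{n^{-1/4}(\log n)^{1/2}\}$ of a white noise covariate, even when $f=0$. Here $v=4$, so Theorem 3 gives a complete rotation with $\kappa\le C_\varepsilon n^\varepsilon$. With unit weights, its calibrated test detects effects of size $n^{-1/2+\varepsilon}$.

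**Remark 3.** High frequencies are not needed for this eigenbasis to fail. Take $\boldsymbol\omega=(\pi/(2K),0)$, a wave that completes a quarter of a period across the square. By (13), the transform of $\phi_k\otimes\phi_0$ has modulus of order $K/k^2$ for $1\le k\le K/2$. The largest eigenvalue of the correlation matrix is then at least $cn^{1/4}$. The proof of (10) shows that, for this single smooth random field, the Type-I error tends to one along a sequence of deterministic covariates.

## 6. Discussion

The variance invariance obtained in [7] for i.i.d. errors cannot be extended, even up to a constant factor, to all stationary correlations by changing the complete rotation. The choice of rotation nevertheless matters. On a square grid, the inflation of the cosine eigenbasis can be reduced from $n^{1/2}\log n$ to $n^\varepsilon$. On a grid in a smooth convex domain, the limit for complete rotations is $n^{1/3}$. These results do not conflict with asymptotic exactness for a fixed $f$ in a fixed finite element space.

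The lower bounds are worst-case statements. They use the whole stationary class, including strongly anisotropic fields, and a covariate chosen in view of the rotation and the covariance. They do not cover rotations or thresholds adapted to the covariate, data-driven weights, or joint flips of blocks of coordinates. The upper bound on the Type-I error uses normality, and its constants have not been tuned for numerical use.

Some factors of size $n^{o(1)}$ remain undetermined. On the square, for instance, we have shown only that the optimal inflation lies between $c\log^2n$ and $C_\varepsilon n^\varepsilon$. The corresponding problem for isotropic fields is also not settled here.
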